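\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}

\title{\bf Sharp Error Bounds for Approximate Bayesian Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Distributed Bayesian inference requires samples from a product of $C$ subposteriors. Approximate Bayesian Fusion produces them by reweighting Brownian bridges that coalesce at a time $T$, and computes the path integrals in the weights by the trapezium rule with step size $\Delta$. For $L$-Lipschitz integrands, Pagani, Johansen and Roberts bounded the total variation error by a multiple of $\sqrt{\Delta}$, with a constant that can grow exponentially in the dimension and in $T$. We determine the true rates, under fewer assumptions. Up to a universal constant, the error on path space is at most $L\sqrt{CT}\,\Delta + LCD^{5/4}\Delta^{3/2}$, and the error in the fused posterior is at most $LCD^{5/4}\Delta^{3/2} + L^2CT\Delta^2$. Here $D$ is defined by a R\'enyi divergence that measures the disagreement between the subposteriors, and the dimension does not appear explicitly. On path space the order $\Delta$ is exact for every model, and we find the limiting constant. For the fused posterior, examples show that the exponent $3/2$ is optimal and that both terms are needed. If the integrands have Lipschitz gradients, the error in the fused posterior is of order $\Delta^2$, again with a polynomial constant.
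\end{abstract}

\section{Introduction}

When a dataset is divided among several machines, each machine can sample a subposterior built from its own shard, and the full posterior is proportional to the product of these subposteriors. The fusion problem is to turn samples from the factors into samples from the product. Averaging methods such as Consensus Monte Carlo \citep{scott2016} are cheap, but have a bias that further computation does not remove. Monte Carlo Fusion \citep{dai2019}, Bayesian Fusion \citep{dai2023} and its divide-and-conquer version \citep{chan2023} have no such bias, but they need costly unbiased estimates of an exponentiated path integral.

Approximate Bayesian Fusion (ABF), due to \citet{pagani2026}, lies between these two groups. It evaluates the path integral by the trapezium rule with step size $\Delta$, which changes the fusion measure $\F$ into an approximation $\F_\Delta$. For $C$ shards in dimension $d$, a coalescence time $T$ and $L$-Lipschitz integrands, Theorem~1 of that paper gives
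\begin{equation} \label{eq:old}
    \| \F - \F_\Delta \|_{\TV} \le \cM \, L C \sqrt{d} \, \Big( \tfrac{7}{6} T \sqrt{\Delta} + \cO(\Delta) \Big) \, .
\end{equation}
The factor $\cM$, defined in Section~\ref{sec:weights}, is exponential in $T$, and is exponential in $d$ for product models. The error in the fused posterior is bounded there only through \eqref{eq:old}. Those authors also prove that the mean quadrature error is smaller than $\sqrt\Delta$ for smoother integrands, and leave open how to turn a weak estimate of this kind into a distance between distributions.

Two lines of earlier work bear on these questions. The first concerns the quadrature error itself. \citet{altmeyer2018} bound it in $L^2$ by a multiple of $\sqrt{T}\Delta$ for Riemann sums along stationary Markov processes, and \citet{altmeyer2019} proves central limit theorems that cover the trapezium rule. These results suggest the order $\Delta$ on path space. In ABF, however, the error is exponentiated, and the relevant diffusions can start far from equilibrium.

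The second line concerns discretised Feynman--Kac semigroups, for which trapezium weights amount to the symmetric Trotter, or Strang, splitting. Operator norm bounds for potentials of low regularity are given by \citet{ichinose1998}, and second-order convergence is well known under stronger smoothness or commutator conditions \citep{jahnke2000, ichinose2009, ferre2019}. \citet{delmoral2026} give time-uniform perturbation bounds for discrete-time Feynman--Kac flows, with model-dependent constants. To our knowledge, none of these works identifies the total variation rate for a potential that is only Lipschitz, or controls the normalised product of $C$ flows with constants polynomial in $C$ and $d$.

This article does both. Its contributions are:
\begin{enumerate}
    \item Faster rates with polynomial constants. Under the Lipschitz assumption behind \eqref{eq:old}, the error is $\cO(\Delta)$ on path space and $\cO(\Delta^{3/2})$ for the fused posterior (Theorem~\ref{th:main}). The leading term on path space is a universal multiple of $L\sqrt{CT}\,\Delta$. No moment, integrability or lower-boundedness assumption is needed.
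    \item Lower bounds. We compute the exact first-order constant on path space for every model, and show that neither term in the bound for the fused posterior can be removed (Theorem~\ref{th:lower}).
    \item Second-order accuracy. For integrands with Lipschitz gradients, where Theorem~2 of \citet{pagani2026} gives the order $\sqrt{\Delta}$, the error in the fused posterior is $\cO(\Delta^2)$ with a polynomial constant (Theorem~\ref{th:smooth}).
\end{enumerate}
We obtain these results by studying the quadrature error under the fusion measure itself, where the time-reversed paths are conditionally independent Langevin diffusions. The main tools are the forward--backward martingale decomposition of \citet{lyons1988} and the $L^p$ analyticity theorem of \citet{liskevich1995}. We also split a sum into martingale and telescoping parts, a classical device that \citet{pedrotti2026} recently applied to the unadjusted Langevin algorithm. Like \eqref{eq:old}, our bounds concern the distribution that ABF targets on a deterministic partition, and exclude the Monte Carlo error of its particle system.

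Section~\ref{sec:ABF} recalls the construction. Section~\ref{sec:error} states the upper bounds, Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{Approximate Bayesian Fusion} \label{sec:ABF}

\subsection{The fusion target}

We follow the notation of \citet{pagani2026}. There are $C \ge 2$ probability densities $f_1, \ldots, f_C$ on $\R^d$, and the target is the density $f \propto \prod_{c=1}^C f_c$. With $\| \cdot \|$ the Euclidean norm, the potential of shard $c$ is
\[
    \phi^{(c)} := \tfrac12 \| \nabla \log f_c \|^2 + \tfrac12 \operatorname{tr} \nabla^2 \log f_c = \frac{\operatorname{tr} \nabla^2 f_c}{2 f_c} \, .
\]

\subsection{The coalescing diffusion}

The proposal law $\mathbb{P}$ generates $C$ paths $\theta^{(1)}, \ldots, \theta^{(C)}$ on $[0,T]$ in three stages \citep{dai2023}. The initial points $\theta_0^{(c)} \sim f_c$ are independent, with average $\bar\theta_0$. The fused sample is then drawn as $\vartheta \sim \mathcal{N}(\bar\theta_0, (T/C) I_d)$. Finally, each $\theta_0^{(c)}$ is joined to $\theta_T^{(c)} = \vartheta$ by an independent Brownian bridge.

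\subsection{The fusion weights} \label{sec:weights}

Let $\mathcal{P} = \{ 0 = t_0 < \cdots < t_n = T \}$ be a deterministic partition with largest step $\Delta$, and put
\begin{align*}
    \rho_0 & := \exp \Big\{ - \frac{1}{2T} \sum_{c=1}^C \| \theta_0^{(c)} - \bar\theta_0 \|^2 \Big\} \, , \qquad
    I^{(c)} := \int_0^T \phi^{(c)}(\theta_s^{(c)}) \dd s \, , \\
    I_\Delta^{(c)} & := \sum_{j=0}^{n-1} \frac{t_{j+1} - t_j}{2} \Big( \phi^{(c)}(\theta_{t_j}^{(c)}) + \phi^{(c)}(\theta_{t_{j+1}}^{(c)}) \Big) \, .
\end{align*}
The exact and approximate fusion measures are the probability measures
\[
    \mathrm{d}\F := Z^{-1} \rho_0 \, e^{-\sum_c I^{(c)}} \dd \mathbb{P} \, , \qquad
    \mathrm{d}\F_\Delta := Z_\Delta^{-1} \rho_0 \, e^{-\sum_c I_\Delta^{(c)}} \dd \mathbb{P} \, .
\]
The fused sample has density $f$ under $\F$. Its density under $\F_\Delta$ is denoted by $f_\Delta$, and this is the fused posterior that ABF targets. In terms of the quadrature errors,
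\begin{equation} \label{eq:tilt}
    \frac{\mathrm{d}\F_\Delta}{\mathrm{d}\F} = \frac{e^R}{\E_\F \, e^R} \, , \qquad R := \sum_{c=1}^C R^{(c)} \, , \qquad R^{(c)} := I^{(c)} - I_\Delta^{(c)} \, .
\end{equation}
The factor in \eqref{eq:old} is $\cM := Z^{-1} \exp \{ - T \sum_c \Phi^{(c)} \}$, where $\Phi^{(c)}$ is a lower bound for $\phi^{(c)}$. We take $\Phi^{(c)} := \inf \phi^{(c)}$, which makes $\cM$ smallest.

\section{Controlling the numerical error} \label{sec:error}

Throughout, $K$ is a universal constant whose value may change between occurrences, and the total variation distance is half the $L^1$ distance between densities. We work under two assumptions.

\begin{assumption}[Regularity] \label{as:reg}
    Each $f_c$ is positive, and $\log f_c \in C^2(\R^d)$.
\end{assumption}

\begin{assumption}[Lipschitzness] \label{as:lip}
    Each $\phi^{(c)}$ is Lipschitz on $\R^d$ with constant at most $L$.
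\end{assumption}

Both are among the hypotheses of \eqref{eq:old}. Together they imply that $\phi^{(c)} \ge -(Ld)^{2/3}$ and that $f_c$ is bounded (Lemma~\ref{lem:basic}), so the measures above are well defined. Apart from $L$, the model enters our bounds through a single number.

\begin{definition}[Shard discrepancy]
    Let $m_c := f_c^2 / \int f_c^2$. The shard discrepancy is
    \begin{equation} \label{eq:D}
        D := 2 + \max_{c} \log \int \frac{f^2}{m_c}
        = 2 + \max_c \log \frac{ \int f_c^2 \, \int \prod_{c' \ne c} f_{c'}^2 }{ \big( \int \prod_{c'} f_{c'} \big)^2 } \, .
    \end{equation}
\end{definition}

The logarithm is the R\'enyi divergence of order two of $f$ from $m_c$, so $D \ge 2$. It is finite because the $f_c$ are bounded and integrable, and it does not depend on $T$ or $\Delta$. Two identical shards have $D = 2$ in every dimension.

Our first estimate controls all moments of the quadrature error under $\F$. Define
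\[
    E_\Delta := L \sqrt{CT} \, \Delta \, , \qquad
    H_\Delta := L \big( C D^{3/4} + C^{1/2} D^{5/4} \big) \Delta^{3/2} \, .
\]

\begin{proposition}[Strong error bound] \label{prop:strong}
    Under Assumptions~\ref{as:reg} and~\ref{as:lip}, for every $q \ge 1$,
    \[
        \| R \|_{L^q(\F)} \le K q \, (E_\Delta + H_\Delta) \, .
    \]
\end{proposition}

\begin{proof} Given in Section~\ref{sec:proof_props}. \end{proof}

The weak error that matters for $f_\Delta$ is the mean of $R$ under $\F$ given the fused sample. It is of smaller order, and its bound does not grow with $T$.

\begin{proposition}[Weak error bound] \label{prop:weak}
    Let $u(y) := \E_\F [ R \mid \vartheta = y ]$. Under Assumptions~\ref{as:reg} and~\ref{as:lip}, for every $q \ge 1$,
    \[
        \| u(\vartheta) \|_{L^q(\F)} \le K L C (q + D)^{3/4} \Delta^{3/2} \, .
    \]
\end{proposition}

\begin{proof} Given in Section~\ref{sec:proof_props}. \end{proof}

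Expanding the exponential in \eqref{eq:tilt} shows that the error in the fused posterior is controlled by the weak error plus the square of the strong error. This gives the main result.

\begin{theorem}[TV distance bounds] \label{th:main}
    Under Assumptions~\ref{as:reg} and~\ref{as:lip}, for every $T > 0$ and every partition of $[0,T]$ with largest step $\Delta$,
    \begin{align}
        \| \F - \F_\Delta \|_{\TV} & \le K \Big( L \sqrt{CT} \, \Delta + L \big( C D^{3/4} + C^{1/2} D^{5/4} \big) \Delta^{3/2} \Big) \, , \label{eq:path} \\
        \| f - f_\Delta \|_{\TV} & \le K \Big( L \big( C D^{3/4} + C^{1/2} D^{5/4} \big) \Delta^{3/2} + L^2 C T \Delta^2 \Big) \, . \label{eq:end}
    \end{align}
\end{theorem}

\begin{proof} Given in Section~\ref{sec:proof_main}. \end{proof}

To guarantee $\| f - f_\Delta \|_{\TV} \le \epsilon$, the bound \eqref{eq:old} requires a number of steps of order $\cM^2 L^2 C^2 d T^3 / \epsilon^2$. By \eqref{eq:end}, it is enough to take a number of order
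\[
    1 + T \big( L C D^{5/4} / \epsilon \big)^{2/3} + L T^{3/2} ( C / \epsilon )^{1/2} \, .
\]

\begin{remark} \label{rem:D}
    The factor $\cM$ affects Theorem~\ref{th:main} at most through its logarithm, because
    \[
        D \le 2 + 2 \log \cM + \frac d2 \log \frac{C^2}{4(C-1)} \, .
    \]
    Section~\ref{sec:proof_D} proves this inequality. For a model made of $d$ independent copies of a one-dimensional model with constants $L_1$, $D_1$ and $\cM_1 > 1$, we have $\cM = \cM_1^d$, whereas $L = L_1\sqrt{d}$ and $D \le d D_1$.
\end{remark}

Gaussian subposteriors have quadratic potentials, which are not Lipschitz. They are covered by the following alternative to Assumption~\ref{as:lip}, also taken from \citet{pagani2026}.

\begin{assumption}[Lipschitz gradient] \label{as:grad}
    Each $\phi^{(c)}$ belongs to $C^2(\R^d)$, and $\nabla \phi^{(c)}$ is Lipschitz with constant at most $U > 0$.
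\end{assumption}

\begin{theorem}[Second-order bound] \label{th:smooth}
    Under Assumptions~\ref{as:reg} and~\ref{as:grad}, for every uniform partition,
    \[
        \| \F - \F_\Delta \|_{\TV} \le K G_\Delta \, , \qquad \| f - f_\Delta \|_{\TV} \le K G_\Delta^2 \, ,
    \]
    where $G_\Delta := C \Delta \big\{ U D \big( D + d + d \sqrt{U} \, T \big) \big\}^{1/2}$.
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:smooth}. \end{proof}

\section{Lower bounds and examples} \label{sec:lower}

In this section the partition is uniform, $\Delta = T/n$, and limits are taken as $n \to \infty$. A model is a choice of $f_1, \ldots, f_C$ satisfying Assumptions~\ref{as:reg} and~\ref{as:lip}.

\begin{theorem}[Sharpness] \label{th:lower}
    Fix $C \ge 2$.
    \begin{enumerate}
        \item[(a)] For every model and every $T > 0$,
        \[
            \lim \frac{\| \F - \F_\Delta \|_{\TV}}{\Delta} = \frac{\E_\F \sqrt{V}}{\sqrt{24\pi}} > 0 \, , \qquad
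            V := \sum_{c=1}^C \int_0^T \| \nabla \phi^{(c)}(\theta_s^{(c)}) \|^2 \dd s \, .
        \]
        The limit is at most $L \sqrt{CT/(24\pi)}$, and this value is attained in every dimension.
        \item[(b)] Fix $T > 0$. There are one-dimensional models, one for each large $n$, with $L \le 2$ and $D \le K \log C$, such that
        \[
            \liminf \Delta^{-3/2} \| f - f_\Delta \|_{\TV} \ge C / 160 \, .
        \]
        There is also a single model with $\limsup \Delta^{-3/2} \log(1/\Delta) \| f - f_\Delta \|_{\TV} > 0$.
        \item[(c)] Fix $\tau > 0$, and let $T$ grow with $n$ so that $T \Delta^2 = \tau$. There are one-dimensional models, one for each $n$, with $L \le 2$ and $D \le K \log C$, such that
        \[
            \liminf \| f - f_\Delta \|_{\TV} \ge \tfrac12 \tanh ( C \tau / 160 ) \, .
        \]
    \end{enumerate}
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:lower}. \end{proof}

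Part (a) shows that the leading term of \eqref{eq:path} is optimal up to a universal constant. In part (b), whose potentials oscillate on the length scale $\sqrt\Delta$, the first term of \eqref{eq:end} is attained up to a power of $\log C$. In part (c) that term tends to zero, so the second term is also needed. The subposteriors there have two distant modes, and the discretisation shifts mass from one to the other. Dilating space by $\lambda$ and time by $\lambda^2$ multiplies $L$ by $\lambda^{-3}$ and preserves $D$, $E_\Delta$, $H_\Delta$ and both distances, so the examples extend to every value of $L$.

The order $\Delta^2$ in Theorem~\ref{th:smooth} is attained when every $f_c$ is the $\mathcal{N}(0,1)$ density. Here $\phi^{(c)}(x) = (x^2 - 1)/2$, and Gaussian integration in \eqref{eq:fDelta} below shows that $f_\Delta$ is centred normal with precision $C \pi_n$, where
\[
    \pi_0 = 1 \, , \qquad \pi_{j+1} = \frac\Delta2 + \frac{\pi_j + \Delta/2}{1 + \Delta(\pi_j + \Delta/2)} \, .
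\]
This map has the fixed point $\pi_\star = (1 + \Delta^2/4)^{1/2}$, and its derivative on $[1, \pi_\star]$ is $1 - 2\Delta + \cO(\Delta^2)$. Hence $\pi_n - 1 \sim (1 - e^{-2T}) \Delta^2 / 8$.

\section{Conclusion} \label{sec:conclusion}

For Lipschitz potentials, the total variation error of ABF has exact order $\Delta$ on path space and worst-case order $\Delta^{3/2}$ for the fused posterior. The latter improves to $\Delta^2$ for potentials with Lipschitz gradients. All constants are polynomial in the parameters of the problem.

We do not know the best power of $D$ in Theorem~\ref{th:main}, and we do not claim that the dependence on $C$, $d$ or $D$ in Theorem~\ref{th:smooth} is optimal. Partitions chosen from the particles, and the propagation of errors through a divide-and-conquer tree, are not treated here.

\appendix

\section{Proofs from Section~\ref{sec:error}}

\subsection{Technical lemmas for the fusion measure}

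Unless stated otherwise, the lemmas hold under Assumption~\ref{as:reg} together with either Assumption~\ref{as:lip} or Assumption~\ref{as:grad}. When one shard is fixed, we write $\phi = \phi^{(c)}$, $m = m_c$ and $b = \nabla \log f_c$. Wiener measure started at $y$ is $\mathbb{W}_y$, and $\gamma_t$ is the $\mathcal{N}(0, t I_d)$ density. We often use the following consequence of Markov's inequality: for a random variable $Y \ge 0$ and $p \ge 1$,
\begin{equation} \label{eq:expmom}
    \E \, e^Y \le e^A \quad \Longrightarrow \quad \| Y \|_{L^p} \le A + p \, .
\end{equation}

\begin{lemma} \label{lem:basic}
    We have $\phi \ge -(Ld)^{2/3}$ under Assumption~\ref{as:lip}, and $\phi \ge - d \sqrt{U} / 2$ under Assumption~\ref{as:grad}. In both cases $f_c$ is bounded.
\end{lemma}

\begin{proof}
    For smooth, compactly supported $w$, integration by parts gives the classical ground state identity
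    \[
        \int \big( \tfrac12 \| \nabla w \|^2 + \phi w^2 \big) = \tfrac12 \int \| \nabla w - w b \|^2 \ge 0 \, .
    \]
    Since $\phi$ grows at most quadratically, a cut-off argument shows that the left side is also non-negative when $w^2$ is the $\mathcal{N}(x, s^2 I_d)$ density. With $\chi$ standard normal, this reads $\E \, \phi(x + s\chi) \ge - d / (8 s^2)$. Under Assumption~\ref{as:lip}, $\E \, \phi(x + s\chi) \le \phi(x) + L s \sqrt{d}$, and we take $s^3 = \sqrt{d}/(4L)$. Under Assumption~\ref{as:grad}, $\E \, \phi(x + s\chi) \le \phi(x) + U d s^2/2$, and we take $s^2 = 1/(2\sqrt{U})$.

    Now let $\phi \ge -\lambda^2/2$. The function $(x,z) \mapsto f_c(x) e^{\lambda z}$ is subharmonic on $\R^{d+1}$. The mean value inequality on the unit ball about $(x,0)$ bounds $f_c(x)$ by a multiple of $\int f_c$ that is independent of $x$.
\end{proof}

The next lemma is a time-reversed form of the construction in \citet{dai2019, dai2023}. We prove it under the present assumptions.

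\begin{lemma} \label{lem:langevin}
    The equation $\mathrm{d}X_s = b(X_s) \dd s + \mathrm{d}W_s$ has a unique, non-explosive strong solution from every $y$, with law $\Q_y = \Q_y^{(c)}$. The law $\Q_m := \int \Q_y \, m(y) \dd y$ is stationary and reversible, and
    \begin{equation} \label{eq:expphi}
        \E_{\Q_m} \exp \Big\{ \int_0^t \phi(X_s) \dd s \Big\} \le 1 \, .
    \end{equation}
    Under $\F$, $\vartheta$ has density $f$ and, given $\vartheta = y$, the paths $X^{(c)}_s := \theta^{(c)}_{T-s}$ are independent with laws $\Q^{(c)}_y$. Moreover,
    \begin{equation} \label{eq:fDelta}
        f_\Delta(y) \propto \prod_{c=1}^C \E_{\mathbb{W}_y} \big[ f_c(X_T) \, e^{-I_\Delta^{(c)}} \big] \, , \qquad
        Z = C^{d/2} (2\pi T)^{(C-1)d/2} \int \prod_{c=1}^C f_c \, .
    \end{equation}
\end{lemma}

\begin{proof}
    Under $\mathbb{W}_y$, It\^o's formula shows that
    \begin{equation} \label{eq:girsanov}
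        \frac{f_c(X_t)}{f_c(y)} \exp \Big\{ - \int_0^t \phi(X_s) \dd s \Big\}
    \end{equation}
    is the stochastic exponential of $\int b(X_s) \cdot \mathrm{d}X_s$. By Lemma~\ref{lem:basic} it is bounded on bounded time intervals, so it is a martingale. By Girsanov's theorem it is the density on $[0,t]$ of a solution, which is strong and unique because $b$ is locally Lipschitz. On $[0,t]$, therefore,
    \[
        \Q_m(\mathrm{d}X) = \frac{f_c(X_0) f_c(X_t)}{\int f_c^2} \, e^{-\int_0^t \phi(X_s) \dd s} \int \mathbb{W}_y(\mathrm{d}X) \dd y \, .
    \]
    This expression is invariant under time reversal, which gives reversibility and stationarity. It also shows that the left side of \eqref{eq:expphi} equals $\int f_c \, (\gamma_t * f_c) / \int f_c^2$, which is at most one.

    Completing the square gives
    \[
        \rho_0 \, \gamma_{T/C}(y - \bar\theta_0) = C^{d/2} (2\pi T)^{(C-1)d/2} \prod_{c} \gamma_T(y - \theta_0^{(c)}) \, .
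    \]
    In terms of the reversed paths, $\rho_0 \dd \mathbb{P}$ is thus the same constant times
    \[
        \mathrm{d}y \prod_c f_c(X_T^{(c)}) \, \mathbb{W}_y(\mathrm{d}X^{(c)}) \, .
    \]
    The remaining claims follow on multiplying by the weights and using \eqref{eq:girsanov}.
\end{proof}

From now on we use the reversed paths, and $t_0, \ldots, t_n$ denotes the reflected partition. This changes neither $\Delta$ nor $R^{(c)}$. We write $\| \cdot \|_p$ for the norm of $L^p(\Q_m)$ or $L^p(m)$, and $P_t$ and $\cL = \frac12 \operatorname{tr}\nabla^2 + b \cdot \nabla$ for the semigroup and generator of $X$.

\begin{lemma} \label{lem:change}
    If $Y$ is a function of the path of one shard and $q \ge 1$, then $\| Y \|_{L^q(\F)} \le 2 \| Y \|_{2(q+D)}$.
\end{lemma}

\begin{proof}
    Let $r = q + D$. By Lemma~\ref{lem:langevin} and the Cauchy--Schwarz inequality,
    \[
        \E_\F |Y|^r = \E_{\Q_m} \big[ (f/m)(X_0) \, |Y|^r \big] \le e^{D/2} \| Y \|_{2r}^r \, .
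    \]
    Take $r$th roots, and use $q \le r$ and $e^{D/(2r)} \le 2$.
\end{proof}

\begin{lemma} \label{lem:tilt}
    Suppose that $\| R \|_{L^q(\F)} \le q \varepsilon$ for all $q \ge 1$. Then
    \begin{align*}
        \Big| \| \F - \F_\Delta \|_{\TV} - \tfrac12 \E_\F | R - \E_\F R | \Big| & \le K \varepsilon^2 \, , \\
        \Big| \| f - f_\Delta \|_{\TV} - \tfrac12 \E_\F | u(\vartheta) - \E_\F R | \Big| & \le K \varepsilon^2 \, .
    \end{align*}
    In particular, $\| \F - \F_\Delta \|_{\TV} \le K \varepsilon$ and $\| f - f_\Delta \|_{\TV} \le \E_\F |u(\vartheta)| + K \varepsilon^2$.
\end{lemma}

\begin{proof}
    The left sides of the two displayed bounds are at most $1 + \varepsilon$, and both distances are at most one, so we may assume $\varepsilon \le 1/(4e)$. Put $\bar R = R - \E_\F R$ and $r = e^{\bar R} - 1 - \bar R \ge 0$. Then
    \[
        \E_\F \, r \le \sum_{j \ge 2} \frac{(2 j \varepsilon)^j}{j!} \le \sum_{j \ge 2} (2 e \varepsilon)^j \le K \varepsilon^2 \, .
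    \]
    By \eqref{eq:tilt}, $\mathrm{d}\F_\Delta / \mathrm{d}\F = e^{\bar R} / (1 + \E_\F \, r)$, whose $L^1(\F)$ distance from $e^{\bar R}$ is $\E_\F \, r$. Hence
    \[
        \E_\F \Big| \frac{\mathrm{d}\F_\Delta}{\mathrm{d}\F} - 1 - \bar R \Big| \le 2 \, \E_\F \, r \, ,
    \]
    which gives the first bound. Conditioning on $\vartheta$ is a contraction of $L^1(\F)$ that maps $\mathrm{d}\F_\Delta / \mathrm{d}\F$ to $(f_\Delta / f)(\vartheta)$, and this gives the second.
\end{proof}

\subsection{Technical lemmas for the quadrature error}

For a piecewise $C^1$ function $h$ on $[0,t]$ and a continuous $\psi$ on $\R^d$, let
\[
    J(h, \psi) := \int_0^t h(s) \dd \psi(X_s) \, ,
\]
defined path by path through integration by parts on each piece. We abbreviate $J(h) = J(h, \phi)$, and write $|h|_2$ and $|h|_\infty$ for the norms of $h$ in $L^2[0,t]$ and $L^\infty[0,t]$. For $s \in [t_j, t_{j+1})$, put
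\[
    k(s) := \frac{t_j + t_{j+1}}{2} - s \, , \qquad k_1(s) := \frac{(s - t_j)(t_{j+1} - s)}{2} \, .
\]
Then $|k| \le \Delta$, $|k_1| \le \Delta^2$, $k_1' = k$, and $k_1$ vanishes on the partition. Integration by parts gives
\begin{equation} \label{eq:RJ}
    R^{(c)} = J(k) \, .
\end{equation}
The following lemma is the decomposition of \citet{lyons1988}, with a deterministic weight. Its bounds do not involve the drift.

\begin{lemma} \label{lem:LZ}
    Let $\psi$ be Lipschitz or $C^2$, and let $p \ge 2$. Then
    \begin{align}
        \| J(h, \psi) \|_2 & \le |h|_2 \, \| \nabla \psi \|_2 \, , \label{eq:LZ2} \\
        \| J(h, \psi) \|_p & \le K \sqrt{p} \, |h|_\infty \Big\| \int_0^t \| \nabla \psi(X_s) \|^2 \dd s \Big\|_{p/2}^{1/2} \, . \label{eq:LZbdg}
    \end{align}
    If $\psi$ has Lipschitz constant $\ell$, then
    \begin{equation} \label{eq:LZ}
        \E_{\Q_m} e^{J(h, \psi)} \le e^{\ell^2 |h|_2^2 / 2} \, , \qquad \| J(h, \psi) \|_p \le K \sqrt{p} \, \ell \, |h|_2 \, .
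    \end{equation}
\end{lemma}

\begin{proof}
    For $\psi \in C^2$, It\^o's formula gives
    \begin{equation} \label{eq:ito}
        J(h, \psi) = M + \int_0^t h(s) \cL\psi(X_s) \dd s \, , \qquad M := \int_0^t h(s) \nabla \psi(X_s) \cdot \mathrm{d}W_s \, .
    \end{equation}
    Under $\Q_m$, the path $(X_{t-s})_{s \le t}$ has the same law as $X$. Applying \eqref{eq:ito} to it, with the weight $h(t - \cdot)$, gives
    \[
        - J(h, \psi) = \hat M + \int_0^t h(s) \cL\psi(X_s) \dd s \, ,
    \]
    where $\hat M$ has the law of $\int_0^t h(t-s) \nabla\psi(X_s) \cdot \mathrm{d}W_s$. Subtracting, $J(h, \psi) = (M - \hat M)/2$. This identity extends to Lipschitz $\psi$, whose mollifications converge uniformly and have gradients converging in $L^2(m)$.

    It\^o's isometry and stationarity now give \eqref{eq:LZ2}. The $L^p$ bounds follow from the inequality $\| M \|_p \le 2\sqrt{p} \, \| \langle M \rangle^{1/2} \|_p$ for continuous local martingales \citep{carlen1991}. In the Lipschitz case, both quadratic variations are at most $\ell^2 |h|_2^2$, so
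    \[
        \E \, e^{(M - \hat M)/2} \le \big( \E \, e^{M} \, \E \, e^{-\hat M} \big)^{1/2} \le e^{\ell^2 |h|_2^2/2} \, . \qedhere
    \]
\end{proof}

\begin{lemma} \label{lem:analytic}
    For $2 \le p < \infty$, $t > 0$ and $g \in L^p(m)$, we have $\| \cL P_t g \|_p \le \sqrt{p} \, \| g \|_p / t$.
\end{lemma}

\begin{proof}
    A symmetric Markov semigroup extends to an analytic semigroup of contractions of $L^p$ on the sector $|\arg z| < \arccos |1 - 2/p|$. This is the theorem of \citet{liskevich1995}; see also \citet[Theorem~1]{haase2016}. The sector contains the open disc of centre $t$ and radius $2t\sqrt{p-1}/p \ge t/\sqrt{p}$, and Cauchy's estimate for the derivative of $z \mapsto P_z g$ gives the claim.
\end{proof}

\begin{lemma} \label{lem:bias}
    Let Assumptions~\ref{as:reg} and~\ref{as:lip} hold, and put $u^{(c)}(y) := \E_{\Q_y} R^{(c)}$. For every $p \ge 2$, every $T$ and every partition with steps at most $\Delta$,
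    \[
        \| u^{(c)} \|_p \le K L p^{3/4} \Delta^{3/2} \, .
    \]
\end{lemma}

\begin{proof}
    We first check that $\phi \in L^p(m)$. With $h(s) = t - s$,
    \begin{equation} \label{eq:phi0}
        t \, \phi(X_0) = \int_0^t \phi(X_s) \dd s - J(h) \, .
    \end{equation}
    The integral has all moments under $\Q_m$, by \eqref{eq:expphi} and Lemma~\ref{lem:basic}, and so does $J(h)$, by \eqref{eq:LZ}.

    Let $a_0$ be the first partition point that is at least $\sqrt{p}\,\Delta$, and let $a_{i+1}$ be the first that is at least $2a_i$. When there is no such point we take $T$, and the sequence stops on reaching $T$. Then $a_0 \le 2\sqrt{p}\,\Delta$. Whenever $a_i < T$, we also have $a_i \ge 2^i \sqrt{p}\,\Delta$ and $a_{i+1} - a_i \le 2a_i$. Split the integral \eqref{eq:RJ} at these points.

    By \eqref{eq:LZ} and Jensen's inequality, the contribution of $[0, a_0]$ to $u^{(c)}$ has norm at most $K \sqrt{p} \, L \Delta \sqrt{a_0} \le K L p^{3/4} \Delta^{3/2}$. The contribution of $[a, a'] = [a_i, a_{i+1}]$ is
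    \[
        \int_a^{a'} k(s) \, \cL P_s \phi \dd s = \cL P_a g \, , \qquad g := \int_0^{a'-a} k(a+s) P_s \phi \dd s \, .
    \]
    Since $k_1$ vanishes at $a$ and $a'$, integration by parts gives $g(y) = - \E_{\Q_y} J(k_1(a + \cdot))$, with the integral $J$ taken over $[0, a'-a]$. Thus $\| g \|_p \le K \sqrt{p} \, L \Delta^2 \sqrt{a}$ by \eqref{eq:LZ}, and Lemma~\ref{lem:analytic} yields
    \[
        \| \cL P_{a} g \|_p \le K L p \, \Delta^2 a_i^{-1/2} \le K \, 2^{-i/2} L p^{3/4} \Delta^{3/2} \, .
    \]
    Summing over $i$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:strong} and~\ref{prop:weak} (Strong and weak error bounds)} \label{sec:proof_props}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
    By Lemma~\ref{lem:langevin}, $u = \sum_c u^{(c)}$. Apply Lemma~\ref{lem:change} to each term, followed by Lemma~\ref{lem:bias} with $p = 2(q + D)$.
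\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
    Write $\sigma = L \sqrt{T} \Delta$, $\delta = L \Delta^{3/2}$ and $Y_c = R^{(c)} - u^{(c)}(\vartheta)$. Proposition~\ref{prop:weak} gives $\| u(\vartheta) \|_{L^q(\F)} \le K q C D^{3/4} \delta$. It therefore suffices to prove, for $q \ge 2$, that
    \begin{equation} \label{eq:fluct}
        \Big\| \sum_{c} Y_c \Big\|_{L^q(\F)} \le K q \sqrt{C} \, \big( \sigma + D^{5/4} \delta \big) \, .
    \end{equation}

    \medskip
    \noindent \textbf{Moments of order $q \ge D$.}
    By \eqref{eq:LZ} and Lemma~\ref{lem:change},
    \[
        \| Y_c \|_{L^q(\F)} \le 2 \| R^{(c)} \|_{L^q(\F)} \le K \sigma \sqrt{q + D} \le K \sigma \sqrt{q} \, .
    \]
    Given $\vartheta$, the $Y_c$ are independent and centred. Conditional symmetrisation, Khintchine's inequality and Minkowski's inequality in $L^{q/2}$ give
    \[
        \Big\| \sum_c Y_c \Big\|_{L^q(\F)} \le 2 \sqrt{q} \, \Big( \sum_c \| Y_c \|_{L^q(\F)}^2 \Big)^{1/2} \le K q \sqrt{C} \sigma \, .
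    \]

    \medskip
    \noindent \textbf{Moments of order $2 \le q \le D$.}
    Here the same argument would multiply $\sigma$ by $\sqrt{D}$. To avoid this, we cut the time interval into $N = \lceil D \rceil$ blocks and change measure only in a square function.

    Fix a shard. For $0 \le i \le N$, let $s_i$ be the first partition point that is at least $iT/N$. Let $R_i$ be the part of the integral \eqref{eq:RJ} over the possibly empty block $[s_{i-1}, s_i]$. Each block satisfies
    \[
        L^2 \int_{s_{i-1}}^{s_i} k^2 \le L^2 \Delta^2 (T/N + \Delta) = \sigma^2/N + \delta^2 =: v \, .
    \]
    Let $\chi_1, \ldots, \chi_N$ be independent standard normal variables, independent of the path. Given these, $\sum_i \chi_i R_i$ is an integral of the form $J(h)$, so \eqref{eq:LZ} gives
    \[
        \E_{\Q_m} \exp \Big\{ \sum_i \frac{R_i^2}{4v} \Big\}
        = \E_\chi \E_{\Q_m} \exp \Big\{ \sum_i \frac{\chi_i R_i}{\sqrt{2v}} \Big\}
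        \le \E_\chi \exp \Big\{ \sum_i \frac{\chi_i^2}{4} \Big\} = 2^{N/2} \, .
    \]
    By \eqref{eq:expmom},
    \begin{equation} \label{eq:blocks}
        \Big\| \Big( \sum_i R_i^2 \Big)^{1/2} \Big\|_{4D} \le K \sqrt{vD} \le K \big( \sigma + D^{1/2} \delta \big) \, .
    \end{equation}

    Let $w_i(x)$ be the expectation of $\sum_{l > i} R_l$ given $X_{s_i} = x$, so that $w_0 = u^{(c)}$ and $w_N = 0$. Lemma~\ref{lem:bias}, applied to the partition of $[s_i, T]$, gives $\| w_i \|_{4D} \le K D^{3/4} \delta$. Define
    \[
        \xi_{c,i} := R_i + w_i(X_{s_i}) - w_{i-1}(X_{s_{i-1}}) \, , \qquad S_c := \Big( \sum_{i=1}^N \xi_{c,i}^2 \Big)^{1/2} \, .
    \]
    Then $Y_c = \sum_i \xi_{c,i}$. By Lemma~\ref{lem:change}, \eqref{eq:blocks}, stationarity and Minkowski's inequality,
    \[
        \| S_c \|_{L^D(\F)} \le 2 \| S_c \|_{4D} \le K \big( \sigma + D^{1/2}\delta + \sqrt{N} D^{3/4} \delta \big) \le K \big( \sigma + D^{5/4} \delta \big) \, .
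    \]

    Order the pairs $(c,i)$ lexicographically. By Lemma~\ref{lem:langevin} and the Markov property, the $\xi_{c,i}$ are martingale differences under $\F$, for the filtration generated by $\vartheta$, the paths $X^{(1)}, \ldots, X^{(c-1)}$, and $X^{(c)}$ up to time $s_i$. For $q \ge 2$, the $L^q$ norm of a sum of martingale differences is at most $q - 1$ times that of its square function \citep{burkholder1988}. Since $q \le D$,
    \[
        \Big\| \sum_c Y_c \Big\|_{L^q(\F)} \le q \, \Big\| \Big( \sum_c S_c^2 \Big)^{1/2} \Big\|_{L^D(\F)} \le q \sqrt{C} \max_c \| S_c \|_{L^D(\F)} \, ,
    \]
    which proves \eqref{eq:fluct}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (TV distance bounds)} \label{sec:proof_main}

\begin{proof}
    By Proposition~\ref{prop:strong}, Lemma~\ref{lem:tilt} applies with $\varepsilon = K(E_\Delta + H_\Delta)$, and \eqref{eq:path} follows. With Proposition~\ref{prop:weak} for $q = 1$, the lemma also gives
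    \[
        \| f - f_\Delta \|_{\TV} \le K \big( H_\Delta + E_\Delta^2 + H_\Delta^2 \big) \, .
    \]
    If $H_\Delta \le 1$, the last term is absorbed by the first. If $H_\Delta > 1$, then \eqref{eq:end} holds because the distance is at most one.
\end{proof}

\subsection{Proof of Remark~\ref{rem:D} (Size of the shard discrepancy)} \label{sec:proof_D}

\begin{proof}
    As \eqref{eq:girsanov} has mean one, $f_c \le e^{-\Phi^{(c)} T} \gamma_T * f_c$. By Young's inequality, for $r \ge 1$,
    \[
        \int f_c^r \le e^{-r \Phi^{(c)} T} \int \gamma_T^r = e^{-r \Phi^{(c)} T} (2\pi T)^{-(r-1)d/2} \, r^{-d/2} \, .
    \]
    Use this with $r = 2$ for shard $c$ and, after H\"older's inequality, with $r = 2(C-1)$ for the others. The numerator in \eqref{eq:D} is then at most
    \[
        e^{-2T \sum_{c'} \Phi^{(c')}} (2\pi T)^{-(C-1)d} \, \{ 4(C-1) \}^{-d/2} \, .
    \]
    By \eqref{eq:fDelta}, the denominator equals $Z^2 C^{-d} (2\pi T)^{-(C-1)d}$. Dividing gives the claim.
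\end{proof}

\section{Proofs from Section~\ref{sec:lower}} \label{app:lower}

\subsection{Proof of Theorem~\ref{th:lower}(a) (Exact constant on path space)}

\begin{proof}
    Lemma~\ref{lem:tilt} and Propositions~\ref{prop:strong} and~\ref{prop:weak} show that
    \[
        \| \F - \F_\Delta \|_{\TV} = \tfrac12 \E_\F |R| + \cO(\Delta^{3/2}) \, ,
    \]
    and that $R/\Delta$ is bounded in $L^2(\F)$. The formula for the limit will follow if $R/\Delta$ converges in law to $\sqrt{V/12} \, \chi$, with $\chi$ standard normal and independent of $V$. Limit theorems of this type are known \citep{altmeyer2019}, and we give a short argument for our setting.

    Put $\kappa = k/\Delta$. This function is bounded and $\Delta$-periodic, and $\kappa \to 0$ and $\kappa^2 \to 1/12$ weakly in $L^2[0,T]$. If $\psi$ is a mollification of $\phi$, then \eqref{eq:ito} shows that
    \[
        J(\kappa, \psi) - \int_0^T \kappa(s) \nabla\psi(X_s) \cdot \mathrm{d}W_s \to 0
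    \]
    almost surely. By \eqref{eq:LZ2} and It\^o's isometry, replacing $\psi$ by $\phi$ changes each term by at most $\sqrt{T} \| \nabla(\phi - \psi) \|_2$ in $L^2(\Q_m)$. The convergence therefore holds for $\phi$ in $\Q_m$-probability and, by absolute continuity, in $\F$-probability. Let $W$ now collect the driving Brownian motions of all shards, and put
    \[
        \Gamma_s := \big( \nabla\phi^{(c)}(X_s^{(c)}) \big)_{c \le C} \, , \qquad B^\Delta_t := \sqrt{12} \int_0^t \kappa \dd W \, .
    \]
    We have shown that $R/\Delta - 12^{-1/2} \int_0^T \Gamma \cdot \mathrm{d}B^\Delta \to 0$ in probability.

    The pair $(W, B^\Delta)$ is Gaussian and independent of $\vartheta$, and its covariances converge to those of a pair $(W, B)$ of independent Brownian motions. Hence finitely many values of $B^\Delta$ converge in law jointly with any fixed measurable function of $(\vartheta, W)$, as one sees by approximating that function by continuous functions of finitely many coordinates. It follows that $\int \Gamma' \cdot \mathrm{d}B^\Delta \to \int \Gamma' \cdot \mathrm{d}B$ in law for every simple adapted process $\Gamma'$. Since $\kappa$ is uniformly bounded, It\^o's isometry extends this to $\Gamma$. Given $(\vartheta, W)$, the variable $\int \Gamma \cdot \mathrm{d}B$ is $\mathcal{N}(0, V)$, as required.

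    If $\phi$ were a constant $\Phi$, then \eqref{eq:girsanov} would give $f_c = e^{-\Phi t} \gamma_t * f_c$. Integration would force $\Phi = 0$, and then $f_c \le (2\pi t)^{-d/2} \to 0$, which is impossible. So $\nabla\phi \ne 0$ on a set of positive Lebesgue measure. Each $X_s$ has a positive density, and so $\E_\F \sqrt{V} > 0$.

    Clearly $V \le L^2 C T$. For equality, let $z_0$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and take
    \[
        f_c(x) \propto \prod_{r=1}^d \mathrm{Ai}(\alpha |x_r| + z_0) \, , \qquad \alpha^3 = 2L/\sqrt{d} \, .
    \]
    This density is positive and $C^2$, and Airy's equation gives $\phi(x) = \frac12 \alpha^3 \sum_r |x_r| + \frac12 d \alpha^2 z_0$. Thus $\| \nabla\phi \| = L$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}(b) (Oscillating potentials)}

The remaining examples perturb the density proportional to $\sech x$. Its potential is $\phi_0(x) = \frac12 - \sech^2 x$, with $|\phi_0| \le \frac12$ and $|\phi_0'| \le 1$. When all the $f_c$ are proportional to one function $g$,
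\begin{equation} \label{eq:Dsame}
    D \le 2 + \log \sup \frac{f}{m} = 2 + \log \frac{(\sup g)^{C-2} \int g^2}{\int g^C} \, .
\end{equation}
We shall combine this with $\int \sech^C x \dd x \ge \int e^{-Cx^2/2} \dd x = \sqrt{2\pi/C}$.

\begin{proof}
    Constants in the $\cO$ notation may depend on $C$ and $T$. Let $\omega = \Delta^{-1/2}$ and take
    \[
        f_c(x) \propto \sech(x) \exp \{ \omega^{-3} \cos \omega x \} \, .
    \]
    Then $b(x) = -\tanh x - \omega^{-2} \sin \omega x$, and
    \begin{equation} \label{eq:phiosc}
        \phi(x) = \phi_0(x) - \frac{\cos \omega x}{2\omega} + r(x) \, , \qquad r(x) = \frac{\tanh x \, \sin \omega x}{\omega^2} + \frac{\sin^2 \omega x}{2\omega^4} \, .
    \end{equation}
    Here $\sup |r| = \cO(\Delta)$. For large $\omega$ we have $|b| \le 2$ and $L \le 2$, and \eqref{eq:Dsame} gives $f \le K\sqrt{C} \, m$ and $D \le K \log C$.

    By the spectral theorem in $L^2(m)$, $u^{(c)} = \Psi(-\cL)\phi$, where $\Psi(\lambda)$ is the error of the trapezium rule for $\int_0^T e^{-\lambda s} \dd s$. Summing a geometric series,
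    \[
        \Psi(\lambda) = - \frac\Delta2 \, (1 - e^{-\lambda T}) \, \Lambda(\lambda\Delta/2) \, , \qquad \Lambda(z) := \coth z - \frac1z \, .
    \]
    Since $0 \le \Lambda(z) \le \min(1, z/3)$ and $0 \le \Lambda' \le 1/3$, we have $\Psi(0) = 0$, $|\Psi| \le \Delta/2$ and $|\Psi'| \le \Delta^2/6$. For $\lambda \ge 0$ and $g$ in the domain of $\cL$, it follows that
    \begin{equation} \label{eq:spectral}
        \| \Psi(-\cL) g - \Psi(\lambda) g \|_2 \le \tfrac16 \Delta^2 \, \| \cL g + \lambda g \|_2 \, .
    \end{equation}
    By It\^o's formula, the domain contains every bounded $C^2$ function with bounded first and second derivatives. Apply \eqref{eq:spectral} to $g = \phi_0$ with $\lambda = 0$, where $\cL\phi_0$ is uniformly bounded. Apply it also to $g(x) = \cos \omega x$ with $\lambda = \omega^2/2$, where $|\cL g + \lambda g| \le 2\omega$. Bounding the contribution of $r$ by means of $|\Psi| \le \Delta/2$, we obtain
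    \[
        u^{(c)}(x) = \tfrac14 \Lambda(\tfrac14) (1 - e^{-n/2}) \, \Delta^{3/2} \cos \omega x + \cO(\Delta^2)
    \]
    in $L^2(m)$, and hence in $L^1(f)$.

    As $\omega \to \infty$, $f$ converges in $L^1$ to a fixed density, so $\int f(x) \cos \omega x \dd x \to 0$ and $\int f(x) |\cos \omega x| \dd x \to 2/\pi$. Lemma~\ref{lem:tilt} applies with $\varepsilon = \cO(\Delta)$, and gives
    \[
        \lim \Delta^{-3/2} \| f - f_\Delta \|_{\TV} = \frac{C \Lambda(1/4)}{4\pi} > \frac{C}{160} \, .
    \]

    For a single model, choose $\omega_1 \ge 10$ and $\omega_{j+1} \ge \omega_j^2$ with each $T\omega_j^2$ an integer, and take
    \[
        f_c(x) \propto \sech(x) \exp \Big\{ \sum_{j \ge 1} 2^{-j} \omega_j^{-3} \cos \omega_j x \Big\} \, .
    \]
    The functions $b$, $b'$ and $b''$ are bounded, so $\phi$ is Lipschitz, and $f/m$ is bounded. At $\Delta = \omega_j^{-2}$, the decomposition \eqref{eq:phiosc} holds with three changes. The cosine term is multiplied by $2^{-j}$. The function $\phi_0$ is replaced by the potential $\phi_{<j}$ of the series truncated before term $j$, which satisfies $\sup |\cL\phi_{<j}| = \cO(\omega_{j-1}) = \cO(\Delta^{-1/4})$. The remainder includes the later terms, and is still $\cO(\omega_j^{-2} + \omega_{j+1}^{-1}) = \cO(\Delta)$. The same argument now gives
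    \[
        \| f - f_\Delta \|_{\TV} = \Big( \frac{C\Lambda(1/4)}{4\pi} + o(1) \Big) 2^{-j} \Delta^{3/2} + \cO(\Delta^{7/4}) \, .
    \]
    The claim follows because $2^j \le \log(1/\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}(c) (Separated modes)}

\begin{proof}
    \textbf{One mode.}
    For $\alpha \in \{1, \frac12\}$, consider the model $f_c(x) \propto \sech(\alpha x)$, whose potential is $\phi(x) = \alpha^2 \phi_0(\alpha x)$, and let $z_\alpha := \E_\F \, e^R$. By \eqref{eq:ito} and integration by parts,
    \[
        R^{(c)} = \int_0^T k(s) \phi'(X_s) \dd W_s - J(k_1, \cL\phi) \, .
    \]
    The function $\cL\phi$ is Lipschitz. By \eqref{eq:LZ} and Lemma~\ref{lem:change}, the last term is therefore $\cO(\Delta^2\sqrt{T}) = \cO(\Delta)$ in $L^2(\F)$. The stochastic integrals sum to a martingale with quadratic variation
    \[
        \sum_{c=1}^C \frac{\tau}{T} \int_0^T \frac{k(s)^2}{\Delta^2} \, \phi'(X_s^{(c)})^2 \dd s \, .
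    \]
    Since $(\phi')^2$ is Lipschitz and the drift is bounded, replacing $k^2/\Delta^2$ by its mean $1/12$ changes this by $\cO(\sqrt\Delta)$ in $L^1$. The diffusion is one-dimensional and positive recurrent, and $T \to \infty$. By the ergodic theorem, the quadratic variation converges in probability to
    \[
        \frac{C\tau}{12} \int (\phi')^2 m = \frac{C\tau}{12} \cdot 2\alpha^6 \int_{-1}^1 t^2 (1 - t^2)^2 \dd t = \frac{8 C \tau \alpha^6}{315} \, .
    \]
    By the martingale central limit theorem, $R$ converges in law to a centred normal variable with this variance. Moreover, \eqref{eq:LZ} and Lemma~\ref{lem:change} give $\| R \|_{L^q(\F)} \le K C \sqrt{\tau(q + D)}$ for all $q$, so $\E_\F \, e^{2R}$ stays bounded. Hence $z_\alpha \to \exp\{ 4C\tau\alpha^6/315 \}$, and
    \begin{equation} \label{eq:ratio}
        \log (z_1 / z_{1/2}) \to C\tau/80 \, .
    \end{equation}

    \medskip
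    \noindent \textbf{Two modes.}
    Fix $n$, and take $f_c \propto g_1 + g_2$, where
    \[
        g_1(x) = \sech x \, , \qquad g_2(x) = 2^{-1/C} \sech \big( (x - A)/2 \big) \, ,
    \]
    so that $\int g_1^C = \int g_2^C$. If $\phi_1$ and $\phi_2$ are the potentials of $g_1$ and $g_2$, the potential of $f_c$ is $w\phi_1 + (1-w)\phi_2$, with $w = g_1/(g_1 + g_2)$. As $|w'| \le \frac32 w(1-w) \le \frac38$, this potential is bounded by $\frac12$ and has $L \le 2$. For large $A$, \eqref{eq:Dsame} gives $D \le K \log C$.

    By \eqref{eq:fDelta}, $f_\Delta \propto (h_1 + h_2)^C$, where $h_i(y) = \E_{\mathbb{W}_y} [ g_i(X_T) e^{-I_\Delta^{(c)}} ] \le e^{T/2} (\gamma_T * g_i)(y)$. As $A \to \infty$, the potential converges pointwise to $\phi_1$. By dominated convergence, $h_1$ converges in $L^C(\R)$ to the corresponding function for the one-mode model with $\alpha = 1$, whose $C$th power has integral $z_1 \int g_1^C$. After translation by $A$, the same holds for $h_2$, with $\alpha = \frac12$. The half-line $(-\infty, A/2)$ thus has limiting mass $z_1/(z_1 + z_{1/2})$ under $f_\Delta$, and $\frac12$ under $f$. For $A$ large enough, depending on $n$,
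    \[
        \| f - f_\Delta \|_{\TV} \ge \frac{z_1}{z_1 + z_{1/2}} - \frac12 - \frac1n = \frac12 \tanh \Big( \frac12 \log \frac{z_1}{z_{1/2}} \Big) - \frac1n \, ,
    \]
    and \eqref{eq:ratio} completes the proof.
\end{proof}

\section{Replacing Assumption~\ref{as:lip} by a Lipschitz gradient} \label{app:smooth}

In this appendix Assumptions~\ref{as:reg} and~\ref{as:grad} hold and the partition is uniform. We first bound the moments of $R^{(c)}$ and of $\cL\phi$ at stationarity, then bound the weak error, and finally apply Lemma~\ref{lem:tilt}.

\begin{lemma}[Stationary moments] \label{lem:moments}
    For $p \ge 2$,
    \[
        \| R^{(c)} \|_p \le K \Delta \big\{ U p \, ( d\sqrt{U}\,T + p ) \big\}^{1/2} \, , \qquad \| \cL\phi \|_p \le K U (d + p) \, .
    \]
\end{lemma}

\begin{proof}
    By Lemma~\ref{lem:basic}, $\varphi := \phi + d\sqrt{U}/2$ is non-negative. Evaluating it at $x - \nabla\phi(x)/U$ and using Taylor's formula gives $\| \nabla\phi \|^2 \le 2U\varphi$. By \eqref{eq:expphi} and \eqref{eq:expmom}, $\| \int_0^t \varphi(X_s) \dd s \|_p \le d\sqrt{U}\,t + p$. Hence \eqref{eq:LZbdg} gives, for $h$ defined on $[0,t]$,
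    \[
        \| J(h) \|_p \le K |h|_\infty \big\{ U p \, ( d\sqrt{U}\,t + p ) \big\}^{1/2} \, .
    \]
    The choice $h = k$ proves the first claim. Using the last two bounds in \eqref{eq:phi0}, with $\varphi$ in place of $\phi$ and $t = U^{-1/2}$, we also obtain
    \begin{equation} \label{eq:varphi}
        \| \varphi \|_p \le K \sqrt{U} (d + p) \, .
    \end{equation}

    It remains to control the drift. Let $B$ be a standard Brownian motion. Since \eqref{eq:girsanov} has mean one, the Cameron--Martin formula for the shift $s \mapsto zs/t$ gives
    \[
        f_c(x + z) = \E \Big[ f_c(x + B_t) \exp \Big\{ - \int_0^t \phi \big( x + B_s + (1 - \tfrac st) z \big) \dd s + \frac{z \cdot B_t}{t} - \frac{\|z\|^2}{2t} \Big\} \Big] \, .
    \]
    Apply the Cauchy--Schwarz inequality to this formula at $z$ and $-z$, and use $\phi(y + v) + \phi(y - v) \le 2\phi(y) + U\|v\|^2$. The result is
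    \[
        \sqrt{f_c(x+z) f_c(x-z)} \ge f_c(x) \exp \Big\{ - \Big( \frac{Ut}{6} + \frac{1}{2t} \Big) \|z\|^2 \Big\} \, .
    \]
    Taking $t = U^{-1/2}$ and letting $z \to 0$ gives $\nabla^2 \log f_c \succeq -\frac43 \sqrt{U} I_d$. Therefore $\|b\|^2 = 2\phi - \dv b \le 2\varphi + \frac43 d\sqrt{U}$, and
    \[
        |\cL\phi| \le \tfrac12 Ud + \|b\| \, \|\nabla\phi\| \le K \big( Ud + \sqrt{U} \varphi \big) \, .
    \]
    The second claim follows from \eqref{eq:varphi}.
\end{proof}

\begin{lemma}[Weak error bound] \label{lem:bias2}
    For $p \ge 2$, the function $u^{(c)}(y) = \E_{\Q_y} R^{(c)}$ satisfies $\| u^{(c)} \|_p \le K \sqrt{p} \, \Delta^2 \| \cL\phi \|_p$.
\end{lemma}

\begin{proof}
    Put $g(s) = P_s \cL\phi$. By \eqref{eq:varphi}, $\nabla\phi \in L^2(m)$, so the stochastic integral in \eqref{eq:ito} has conditional mean zero and $u^{(c)} = \int_0^T k(s) g(s) \dd s$. Let $a = \min( \lceil \sqrt{p} \, \rceil \Delta, T )$. The integral over $[0,a]$ has norm at most $\Delta a \| \cL\phi \|_p \le 2 \sqrt{p} \, \Delta^2 \| \cL\phi \|_p$, which finishes the proof if $a = T$.

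    Otherwise, note that $k_1$ has mean $\Delta^2/12$ on each step. The function $k_2(s) := \int_0^s (k_1 - \Delta^2/12)$ therefore vanishes on the partition, and $|k_2| \le \Delta^3$. Two integrations by parts give
    \[
        \int_a^T k g = - \frac{\Delta^2}{12} \big( g(T) - g(a) \big) + \int_a^T k_2 \, g'' \, .
    \]
    Since $g''(s) = (\cL P_{s/2})^2 \cL\phi$, Lemma~\ref{lem:analytic} gives $\| g''(s) \|_p \le 4 p s^{-2} \| \cL\phi \|_p$. The right side thus has norm at most $(\Delta^2/6 + 4p\Delta^3/a) \| \cL\phi \|_p$, and $a \ge \sqrt{p}\,\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
    By Lemmas~\ref{lem:change} and~\ref{lem:moments}, for $q \ge 1$,
    \[
        \| R \|_{L^q(\F)} \le K C \Delta \big\{ U (q + D) ( d\sqrt{U}\,T + q + D ) \big\}^{1/2} \le K q \, G_\Delta \, .
    \]
    By Lemmas~\ref{lem:change}, \ref{lem:moments} and~\ref{lem:bias2},
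    \[
        \E_\F |u(\vartheta)| \le K C U \sqrt{D} \, (d + D) \Delta^2 \le K G_\Delta^2 \, .
    \]
    Lemma~\ref{lem:tilt}, with $\varepsilon = K G_\Delta$, gives both bounds.
\end{proof}

\end{document}
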